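# WHERE DOES BAYESIAN OPTIMIZATION QUERY A MIXTURE LIKELIHOOD? A SHARP THRESHOLD AND A LIMIT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian Optimization (BO) with a permutation-symmetrized Gaussian kernel has been proposed as a globally convergent replacement for the EM algorithm. We ask where its queries go in the long run. For the symmetric mixture of two univariate Gaussians, we answer this exactly. Below an explicit size of the search interval, the cumulative regret is bounded. Above it, the regret is linear, and the empirical distribution of the queries converges to an atom at the maximum likelihood estimator (MLE) plus an explicit density supported away from it. This limit does not depend on the lengthscale, the exploration schedule or the initialization. When the search interval is set by the range of the data, the mass of the atom tends to zero as the sample grows, and the returned estimate fails to converge to the MLE. The best evaluated point nevertheless converges faster than any exponential. We also prove linear regret for Gaussian and Student's t mixtures with any number of components, in any dimension, with one free location coordinate. The threshold is set by the complex singularities of the log-likelihood.

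## 1 INTRODUCTION

Mixture likelihoods are multimodal, and EM can stop at a poor local maximum. Anonymous (n.d.) therefore propose to maximize the likelihood with GP-UCB. Their algorithm interpolates exact likelihood values with a symmetrized Gaussian kernel and returns the maximizer of the posterior mean. Their Proposition 1 states that this output converges to the MLE, and its proof rests on a sublinear regret bound of Srinivas et al. (2012).

That bound concerns objectives drawn from the Gaussian process prior. Such objectives are entire functions, as are the members of the kernel's reproducing kernel Hilbert space (RKHS). A mixture log-likelihood is real-analytic, but it is singular at the complex parameters where the mixture density vanishes or blows up. This leaves a basic question unanswered: *where does the algorithm query when its objective is an actual mixture likelihood?*

The answer comes from a feedback effect. As queries accumulate at the MLE, the posterior mean comes to resemble a Taylor polynomial, which diverges outside its disc of convergence. False peaks appear there, and the algorithm queries them. This repairs the surrogate and sends the algorithm back to the MLE, after which the peaks grow again.

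In this work, we compute the equilibrium of this process for the mixture $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$. On the search interval $|\theta|\le B$, with MLE $\pm\hat\theta\neq0$, the algorithm is no-regret if and only if
$$B^2\le 2\hat\theta^2+\frac{\pi^2}{4\max_iX_i^2}.$$
Beyond this threshold we find the limit law of the queries, and hence the exact linear rate of regret. For large $B$, the convergence claim above fails, although EM converges on this model from every nonzero starting point. We then show that the same mechanism forces linear regret for Student's t and general Gaussian mixtures. All our results concern one free parameter and fixed kernel hyperparameters.

Section 2 recalls the models, the algorithm and earlier work. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs are in Appendix A.

**Notations.** The letters $c,C$ denote positive constants that do not depend on the iteration, and $\asymp$ means equality up to such constants. Given nodes $v_1,v_2,\dots$, we write $\omega_m(z)=\prod_{j\le m}(z-v_j)$. Divided differences are written $F[v_1,\dots,v_m]$.

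## 2 BACKGROUND

### 2.1 Finite Mixture Models

For a mixture density $M(\cdot;\theta)$ and data $X_1,\dots,X_n$, let $L(\theta)=\sum_i\log M(X_i;\theta)$. The symmetric Gaussian mixture on $\mathbb R$ has
$$L(\theta)=\text{const}-\frac{n\theta^2}{2}+\sum_{i=1}^n\log\cosh(\theta X_i).\tag{1}$$
This is a strictly concave function of $\theta^2$. If $\frac1n\sum_iX_i^2>1$, its maximizers are $\pm\hat\theta$ with $\hat\theta>0$.

**Parameter Estimation.** The EM update for (1) is $\theta\mapsto\frac1n\sum_iX_i\tanh(\theta X_i)$. This map is odd, increasing, bounded, and strictly concave on $(0,\infty)$, with slope greater than one at the origin. Hence EM converges to $\pm\hat\theta$ from any nonzero start. Wu & Zhou (2021) give rates for this model in all dimensions.

### 2.2 Bayesian Optimization

**(a) Surrogate Model.** The kernel is $\exp(-\|\vartheta-\vartheta'\|^2/2\ell^2)$ on the full parameter vector $\vartheta$, averaged over permutations of the components. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ exact evaluations, under a zero prior mean. We use two standard RKHS facts:
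$$\sigma_t(x)=\sup\{|h(x)|:\|h\|\le1,\ h=0\text{ at the nodes}\},\qquad |g-\mu_t|\le\|g\|\,\sigma_t.\tag{2}$$
The second holds for any $g$ in the RKHS that interpolates the observations.

**(b) Acquisition Function.** The query $\theta_{t+1}$ maximizes $\varphi_t=\mu_t+\beta_t^{1/2}\sigma_t$. The output $\theta_T^{\rm out}$ maximizes $\mu_T$. The cumulative regret is $R_T=\sum_{t\le T}(\max L-L(\theta_t))$.

**(c) Asymptotic Performance.** For objectives in the Gaussian RKHS, noise-free GP-UCB has bounded regret (Iwazaki, 2025). Outside the RKHS, the closest results are Yarotsky's, for expected improvement on an interval. The best observed value need not converge for smooth objectives (Yarotsky, 2013a). It converges exponentially if the objective is holomorphic up to a distance from the interval that exceeds the interval's length (Yarotsky, 2013b). That condition makes interpolation converge for every choice of nodes, and nothing is claimed there about the queries. We treat the regime in which the choice of nodes matters.

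Linear regret is known for expected improvement with Matérn kernels (Wang et al., 2026; Liu, 2027), where it comes from excess exploration. Here the exploration term is negligible, because the Gaussian kernel makes $\sigma_t$ factorially small (Yarotsky, 2013a; Karvonen & Oates, 2026). The cause is instead a Runge phenomenon in $\mu_t$. Platte & Driscoll (2005) studied that phenomenon by potential theory for prescribed nodes and equally spaced Gaussian centers. Our nodes are chosen by the interpolant itself.

## 3 THE LONG-RUN BEHAVIOR OF BAYESIAN OPTIMIZATION

### 3.1 Problem Formulation

We allow any lengthscale $\ell>0$, any finite initial design (possibly empty), and any rule for breaking ties. Repeating a query, up to relabeling of the components, leaves the posterior unchanged. The kernel amplitude is absorbed into $\beta_t$. The following assumption holds throughout.

**Assumption 1.** *For $t\ge1$, $\beta_t>0$. Moreover, $\beta_t\to\infty$ and $\sup_t\beta_{t+1}/\beta_t<\infty$.*

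Both logarithmic schedules considered by Anonymous (n.d.) satisfy it.

For model (1), the search space is $\{(\theta,-\theta):|\theta|\le B\}$ with $B>\hat\theta$. Define
$$p=\frac{\pi^2}{4\max_iX_i^2},\qquad \tau=\frac{\hat\theta^2+p}{B^2-\hat\theta^2},\qquad x_t=\frac{\theta_t^2-\hat\theta^2}{B^2-\hat\theta^2}.$$
In the coordinate $x$, the MLE is at $0$, the boundary $|\theta|=B$ is at $1$, and the nearest singularity of the likelihood is at $-\tau$.

### 3.2 The Threshold and the Limit Law

**Theorem 1.** *Consider model (1) with any data satisfying $\frac1n\sum_iX_i^2>1$.*

*(a) If $\tau>1$, then $R_T$ is bounded and $|\theta_T^{\rm out}|\to\hat\theta$. If $\tau=1$, then $R_T=o(T)$.*

*(b) If $\tau<1$, then $\frac1T\sum_{t\le T}\delta_{x_t}$ converges weakly to*
$$\xi^*=s\,\delta_0+\frac1{\pi x}\sqrt{\frac{x-s^2}{1-x}}\;\mathbb 1_{(s^2,1)}(x)\,dx,\tag{3}$$
*where $s$ is the unique solution in $(0,1)$ of*
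$$\operatorname{artanh}q=s\operatorname{artanh}\frac sq,\qquad q=\sqrt{\frac{s^2+\tau}{1+\tau}}.\tag{4}$$
*In particular, $R_T/T$ converges to the mean of $\max L-L$ under $\xi^*$, which is positive. As $\tau\to0$, we have $s\sim c_0\sqrt\tau$ with $c_0\approx1.509$.*

*(c) If $\tau<1$ and $s<1/\sqrt{18}$, the output does not converge to the MLE. The horizons $T$ with $|\theta_T^{\rm out}|>\sqrt2\,\hat\theta$ have lower density at least $\frac14\sqrt{1-2s^2}-s>0$.*

*(d) For every $\tau$, the surrogate error $\max_{|\theta|\le B}|\mu_t-L|$ is bounded in $t$. Moreover, $\max L-\max_{t\le T}L(\theta_t)=o(e^{-KT})$ for every $K>0$.*

The limit law depends on the problem only through $\tau$. Its continuous part is familiar from the theory of incomplete polynomials (see Saff & Totik, 1997). The queries away from the MLE resemble weighted Leja points, with an important difference: the algorithm responds only to *positive* interpolation errors, and it decides for itself how much mass to place at the MLE. The main work in the proof is to show that this one-sided rule keeps errors of both signs bounded and selects a unique equilibrium.

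Anonymous (n.d.) mention the best evaluated point as an optional alternative to $\theta_T^{\rm out}$. Parts (c) and (d) show that the choice matters: one rule converges superexponentially on runs where the other does not converge.

### 3.3 Student's t and General Gaussian Mixtures

Now take a mixture of $k\ge1$ Gaussian or Student's t components in $\mathbb R^d$. The first component has location $m_0+\theta e$, where $e$ is a unit vector and $\theta$ ranges over a compact interval $I$. All other parameters are fixed. Then $M_i(\theta)=M(X_i;\theta)$ has the form
$$A_i+D_i\exp(-Q_i(\theta))\qquad\text{or}\qquad A_i+D_iQ_i(\theta)^{-\alpha},\quad\alpha=\frac{\nu+d}2.$$
Here $A_i\ge0$, $D_i>0$, $\nu$ is the number of degrees of freedom, and $Q_i$ is a quadratic, with no real root in the Student case.

Suppose that $L$ has a unique maximizer $\hat\theta$ on $I$, lying in the interior. Let $\rho$ be the largest radius such that every $M_i$ is holomorphic and zero-free on $|z-\hat\theta|<\rho$. This radius is finite except for a single Gaussian component.

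**Assumption 2** (Student case only). *No point of the circle $|z-\hat\theta|=\rho$ is both a root of some $Q_i$ and a zero of some $M_j$.*

This holds almost surely for an i.i.d. sample with a density. Indeed, fix $X_i$ and a root $z$ of $Q_i$. A zero of $M_j$ at $z$ requires $j\ne i$ and confines $\arg Q_j(z)$ to a countable set. The real and imaginary parts of $Q_j(z)$ are polynomials in $X_j$ of degrees two and one, so this has probability zero.

**Theorem 2.** *In this setting, let $r=\max_{\theta\in I}|\theta-\hat\theta|$. If $r>\rho$, every run satisfies $\liminf_TR_T/T>0$. If $r<\rho$, the regret is bounded whenever the initial design consists of sufficiently many distinct points sufficiently close to $\hat\theta$.*

The second statement shows that the threshold in the first cannot be lowered for any of these models.

## 4 NUMERICAL EXAMPLES

The values below are solutions of (4), not simulations. They take $B=\max_i|X_i|$.

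| $\hat\theta$ | $B$ | $\tau$ | Limiting fraction $s$ of queries at the MLE |
|---|---|---|---|
| 2 | 5 | 0.195 | 0.60 |
| 1 | 4 | 0.077 | 0.40 |
| 0.5 | 4.5 | 0.019 | 0.20 |

In the last row, Theorem 1(c) applies and the output does not converge.

**Large samples.** Without prior knowledge, Anonymous (n.d.) restrict each location to the range of the data. In model (1), this gives $B=\min(\max_iX_i,-\min_iX_i)$. For data drawn with true parameter $\theta_0>0$, almost surely $B\sim\sqrt{2\log n}$, $\hat\theta\to\theta_0$ and $p\to0$. Therefore
$$s\sim \frac{c_0\,\theta_0}{\sqrt{2\log n}}\longrightarrow0.$$
For each sufficiently large sample, most queries are spent away from the MLE. The output exceeds $\sqrt2\,\hat\theta$ in absolute value on a set of horizons of lower density at least $\frac14-o(1)$.

**Student's t components.** Let $d=1$, let $\theta$ be the location of the first component, and let $\Sigma$ be its shape parameter. The roots of $Q_i$ give $\rho^2\le\nu\Sigma+\min_i(X_i-\hat\theta)^2$. When $I$ is the range of the data, Theorem 2 thus gives linear regret as soon as
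$$\max_i(X_i-\hat\theta)^2>\nu\Sigma+\min_i(X_i-\hat\theta)^2.$$

## 5 CONCLUSION

On one-parameter mixture likelihoods, the behavior of Gaussian-kernel BO is governed by the distance from the MLE to the nearest complex singularity. For the symmetric Gaussian mixture, we obtained the exact no-regret threshold and the limit law of the queries. We also showed that the maximizer of the posterior mean can fail to converge while the best evaluated point converges superexponentially.

Our analysis uses exact arithmetic and exact interpolation, as in the definition of the algorithm. It does not cover nugget terms, refitted hyperparameters, or several free parameters. The limit law in the setting of Theorem 2 also remains open.

## REFERENCES

Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under review, n.d.

P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics*, 3(2):216–240, 1990.

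S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473, 2022.

Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.

R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 43(2):750–766, 2005.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5):3250–3265, 2012.

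J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland, and C. G. Petra. On the cumulative regret of efficient global optimization. arXiv:2603.25311, 2026.

Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 4, 2021.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 2013a. arXiv:1109.1320.

D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *Journal of Approximation Theory*, 2013b. arXiv:1205.5961.

## A PROOFS

### A.1 Proof of Theorem 1

Both the kernel and the likelihood depend only on $u=\theta^2\in I=[0,b]$, where $b=B^2$. Write $f(u)=L(\sqrt u)$, $u^*=\hat\theta^2$ and $\Delta=f(u^*)-f$. For distinct nodes $u_1,\dots,u_m$, let
$$W_m(u)=\prod_{j\le m}\frac{u_j-u}{u_j+p}.$$
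Lemma 3 shows that, for large $m$ and uniformly on $I$,
$$\mu_m-f=K_mW_m,\qquad K_m\asymp\frac1m,\qquad \frac{K_{m+1}}{K_m}\to1,\qquad \sigma_m\asymp\varepsilon_m|W_m|.\tag{5}$$
Here $K_m$ is a positive function, and the numbers $\varepsilon_m>0$ satisfy $\varepsilon_{m+1}\le C\varepsilon_m/(m+1)$.

**Step 1: the surrogate converges inside the disc of convergence.** Let $m=m(t)$ be the number of distinct points among the first $t$ queries. Since $\beta_t\to\infty$ and the posterior variance is positive away from the nodes, $m(t)\to\infty$.

At an interior node $u_j$, the posterior mean is differentiable, while the standard deviation is locally at least a positive multiple of $|u-u_j|$. Such a node cannot maximize $\varphi_t$. Hence only endpoints can be repeated.

Put $\Lambda_t=\beta_t^{1/2}\varepsilon_{m(t)}$. If query $t+1$ is a repetition, then $\varphi_t(u^*)\le\max(f(0),f(b))<f(u^*)$. By (5), this forces $\Lambda_t\le C$, so $\Lambda_{t+1}\le C'$. If the query is new, then $\Lambda_{t+1}\le C\Lambda_t/m(t)$. Thus $\Lambda_t$ is bounded, and $|\varphi_t-f|\le C|W_{m(t)}|$ for large $t$.

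Suppose that $W_m\to0$ uniformly on $[0,y]$ for some $y\le u^*$. This is true for $y=0$. Since $f$ is strictly increasing on $[0,y]$, the queries then have lower limit at least $y$. For $\delta>0$ and $u,v\in I$ with $u\le2y+p-\delta$ and $v\ge y-\delta/4$,
$$\frac{|v-u|}{v+p}\le\max\Big(\frac b{b+p},\ 1-\frac{\delta}{2(b+p)}\Big)<1.$$
So $W_m\to0$ geometrically on $I\cap[0,2y+p-\delta]$. After finitely many applications we reach $y=u^*$.

It follows that $\liminf_t\max\varphi_t\ge f(u^*)$, so only finitely many repetitions occur. We delete them and reindex, so that $m(t)=t$. Then $\Lambda_t\le C^t/t!$, and
$$\varphi_t-f=(1+o(1))K_tW_t\quad\text{uniformly on }I.\tag{6}$$
For every $\delta>0$, both $\mu_t$ and $\varphi_t$ converge geometrically to $f$ on $I\cap[0,2u^*+p-\delta]$, and the queries in this set tend to $u^*$.

If $\tau>1$, this set is all of $I$ for small $\delta$. Since $\Delta(u_{t+1})\le2\max_I|\varphi_t-f|$, the first statement of (a) follows.

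Call $u$ *near* if $u\le2u^*$ and *far* otherwise. By (6) and $\varphi_t(u^*)\to f(u^*)$, every late far query satisfies
$$(\mu_t-f)(u_{t+1})\ge(1-o(1))\Delta(u_{t+1})\ge c.\tag{7}$$

**Step 2: the error is bounded everywhere.** Let $Z_t=W_t/t$. By (6) and $\varphi_t(y)\le\varphi_t(u_{t+1})$, there are $A$ and $t_0$ such that
$$Z_t(y)\le A\big(1+|Z_t(u_{t+1})|\big)\qquad(y\in I,\ t\ge t_0).\tag{8}$$
We also have $Z_{t+1}(y)=h_t(y)Z_t(y)$, where
$$h_t(y)=\frac t{t+1}\cdot\frac{u_{t+1}-y}{u_{t+1}+p}.$$
Set $G=\max(1,b/p)$ and $\eta=p/G$. Suppose that $|Z_t|\le S$ on $[0,v]$ for all $t\ge t_0$. This is true for $v=0$ and $S=1$. Let $S'=\max\{GA(1+S),\max_I|Z_{t_0}|\}$.

We claim that $-S'\le Z_t(y)\le GS'$ for all $y\in I\cap(v,v+\eta]$ and $t\ge t_0$. This holds at $t_0$, and the induction step has three cases.

1. If $u_{t+1}\ge y$, then $h_t(y)\in[0,1]$, which preserves the bounds.
2. If $v<u_{t+1}<y$, then $h_t(y)\in[-1/G,0]$. Hence $Z_{t+1}(y)\in[-S',S'/G]$.
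3. If $u_{t+1}\le v$, then $h_t(y)\in[-G,0]$, and (8) gives $Z_t(y)\le A(1+S)$. Hence $Z_{t+1}(y)\in[-GA(1+S),GS']$.

This proves the claim. Finitely many intervals of length $\eta$ cover $I$, so
$$\sup_t\max_I|Z_t|<\infty.\tag{9}$$
With (5), this gives the first statement of (d).

By (7), a late far query has $Z_t(u_{t+1})\ge c$. Dividing by $Z_{t-N}(u_{t+1})$ and using (9), we obtain a constant $c_1>0$ such that, at every late far query,
$$\prod_{j=t-N+1}^{t}\frac{|u_{t+1}-u_j|}{u_j+p}\ge c_1\qquad\text{for all }1\le N<t.\tag{10}$$

**Step 3: the limit law.** Let $\tau\le1$. For a probability measure $\xi$ on $I$, define
$$U^\xi(y)=\int\log\frac{|y-v|}{v+p}\,d\xi(v).$$
Let $\xi$ be a subsequential weak limit of $\xi_T=\frac1T\sum_{t\le T}\delta_{u_t}$. By Step 1, it is carried by $\{u^*\}\cup[2u^*+p,b]$. By (9), $U^{\xi_T}\le T^{-1}\log(CT)$ on $I$. The map $v\mapsto\log|\cdot-v|$ is continuous into $L^1(I)$, so weak convergence of the measures gives $L^1$ convergence of the potentials. Therefore
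$$U^\xi\le0\quad\text{Lebesgue-a.e. on }I.\tag{11}$$

For the opposite inequality, we pass to a stationary process. Set $u_t=u^*$ for $t\le0$. Along a further subsequence, the measures $\frac1T\sum_{t\le T}\delta_{(u_{t+j})_{j\in\mathbb Z}}$ on the compact space $I^{\mathbb Z}$ converge. The limit is the law of a stationary process $(v_j)$ with marginal $\xi$. For each $N$, the event
$$\{v_0\le2u^*\}\ \cup\ \Big\{\prod_{j=1}^N\frac{|v_0-v_{-j}|}{v_{-j}+p}\ge c_1\Big\}$$
is closed. By (10) and the portmanteau theorem, it has probability one.

Let $\xi'$ be the conditional law of $v_0$ given the shift-invariant $\sigma$-field, so that $\mathbb E\xi'=\xi$. By Birkhoff's theorem, $\frac1N\sum_{j=1}^N\delta_{v_{-j}}\to\xi'$ weakly, almost surely. The function $v\mapsto\log(|v_0-v|/(v+p))$ is upper semicontinuous and bounded above. Hence $U^{\xi'}(v_0)\ge0$ almost surely on the event that $v_0$ is far. Conditioning on the invariant $\sigma$-field gives, almost surely,
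$$U^{\xi'}\ge0\quad\xi'\text{-a.e. on }I\setminus\{u^*\}.\tag{12}$$

If $\tau=1$, then $\xi'$ is carried by $\{u^*,b\}$. A potential equals $-\infty$ at an atom, so (12) excludes mass at $b$. Thus $\xi=\delta_{u^*}$, which completes (a).

If $\tau<1$, take any solution $s$ of (4), which exists by Lemma 5. View $\xi^*$ as a measure in the coordinate $u$. By the same lemma, $U^{\xi^*}\le0$ on $(u^*,b]$, with equality on the support of the density of $\xi^*$.

If $\xi'(\{u^*\})<s$, then (12) and Lemma 4, applied to $(\xi',\xi^*)$, give $\xi'=\xi^*$, a contradiction. Hence $\xi'(\{u^*\})\ge s$ almost surely, and so $\xi(\{u^*\})\ge s$. Now (11) and Lemma 4, applied to $(\xi^*,\xi)$, give $\xi=\xi^*$.

This proves the limit law, and it also shows that the solution of (4) is unique. The regret formula follows from the continuity of $\Delta$. The asymptotics of $s$ are in Lemma 5. This proves (b).

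**Step 4: the output.** Write $E_t=\mu_t-f$. By (5), uniformly in $y$,
$$E_t(y)=(1+o(1))\,\frac{u_t-y}{u_t+p}\,E_{t-1}(y).\tag{13}$$
Consider a large $t$ such that $x_{t-1}\ge\frac12$ and both $u_t$ and $u_{t+1}$ are far. We combine (7) and (13) in three cases.

1. If $u_{t+1}<u_t$, the ratio in (13) at $y=u_{t+1}$ lies in $(0,b/(b+p)]$. Hence $E_{t-1}(u_{t+1})\ge(1+c)\Delta(u_{t+1})$.
2. If $u_t<u_{t-1}$, the same argument gives $E_{t-2}(u_t)\ge(1+c)\Delta(u_t)$.
3. If $u_{t-1}<u_t<u_{t+1}$, the ratios at $y=u_{t+1}$ for steps $j=t-1,t$ are $(x_j-x_{t+1})/(x_j+\tau)$. Their product lies in $(0,(1+2\tau)^{-2}]$. Hence $E_{t-2}(u_{t+1})\ge(1+c)\Delta(u_{t+1})$.

In every case, $\max\mu_m\ge f(u^*)+c$ for some $m\in\{t-2,t-1\}$. Since $\mu_m\to f$ uniformly on the near set, every maximizer of this $\mu_m$ is far.

Near queries have density $s$, so the indices $t$ considered above have lower density at least $\xi^*(x\ge\frac12)-2s$. Each $m$ arises from at most two such indices. Finally,
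$$\xi^*\big(x\ge\tfrac12\big)=\int_{1/2}^1\frac{\sqrt{1-s^2/x}}{\pi\sqrt{x(1-x)}}\,dx\ge\frac12\sqrt{1-2s^2}.$$
This proves (c).

**Step 5: the best evaluated point.** Put $s=1$ if $\tau\ge1$. In all cases, near queries have density $s>0$ and tend to $u^*$. For $0<\delta<p/2$ and large $t$, we therefore have
$$|W_t(u)|\le(2\delta/p)^{st/2}G^t\qquad\text{when }|u-u^*|\le\delta.$$
By (6), a late near query satisfies $\Delta(u_{t+1})\le C(2\delta/p)^{st/2}G^t$. For large $T$, there is such a query with $T/2\le t<T$. Since $\delta$ is arbitrary, (d) follows. ∎

### A.2 Proof of Theorem 2

Translate and rescale so that $\hat\theta=0$ and $\ell=1$. If $\rho=\infty$, then $L$ is entire, and the argument below applies with a circle of any fixed radius larger than $r$ and no slit terms. So assume $\rho<\infty$.

**Step 1: the singularities.** Let $z_1,\dots,z_J$ be the points of $|z|=\rho$ that are zeros of some $M_i$ or, in the Student case, roots of some $Q_i$. There are finitely many, since $|M_i|\to\infty$ at a root of $Q_i$. None is real.

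For some $\rho'>\rho$, the function $L$ continues to the disc $|z|\le\rho'$ slit radially outward from these points. Near $z_l$,
$$L(z)=\gamma_l\log(1-z/z_l)+\text{(a function with a finite limit at $z_l$)}.$$
At a zero of $M_i$ this is immediate. At a root of $Q_i$, it follows from $\log M_i=-\alpha\log Q_i+\log(D_i+A_iQ_i^\alpha)$. Zeros contribute positively to $\gamma_l$ and roots negatively, so $\gamma_l\ne0$ by Assumption 2.

**Step 2: the error for concentrated nodes.** Consider any sequence of lists of distinct nodes $\theta_1,\dots,\theta_t\in I$, with $t\to\infty$, whose empirical measures tend to $\delta_0$. Let $w_t$ be as in Lemma 6, so that $w_t(z)\to e^{-z^2/2}$ locally uniformly. Put
$$\Gamma_l=\gamma_lz_le^{z_l^2/2},\qquad \Xi_t=\max_l\frac1{t|\omega_t(z_l)|}=(\rho+o(1))^{-t}.$$
We claim that, uniformly for $y\in I$,
$$\varphi_t(y)-L(y)=w_t(y)\,\omega_t(y)\Big[\sum_l\frac{\Gamma_l}{t\,\omega_t(z_l)(z_l-y)}+o(\Xi_t)\Big].\tag{14}$$

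The computation is a singularity analysis in the style of Flajolet & Odlyzko (1990). For $F=L/w_t$ and $t/2\le m\le t$, Hermite's formula reads
$$F[\theta_1,\dots,\theta_m,y]=\frac1{2\pi i}\oint\frac{F(z)\,dz}{\omega_m(z)(z-y)}.$$
We integrate over the boundary of the union of the slit disc and a thin neighborhood of $I$. Off the slits, $|z|\ge\rho'$ and $|\omega_m(z)|=(|z|+o(1))^m$, so this part contributes $o(\Xi_m)$.

On slit $l$, write $z=z_l(1+v/m)$ with $v\ge0$. The jump of $L$ across the slit is bounded and tends to $-2\pi i\gamma_l$ at $z_l$, in the outward orientation. Also $m^{-1}\omega_m'/\omega_m\to1/z$ uniformly on the slit. Hence $\omega_m(z_l)/\omega_m(z)\to e^{-v}$, with modulus at most $e^{-cv}$. Dominated convergence gives
$$F[\theta_1,\dots,\theta_m,y]=-\sum_l\frac{\Gamma_l}{m\,\omega_m(z_l)(z_l-y)}+o(\Xi_m).\tag{15}$$

Let $P$ be the polynomial interpolant of $F$ at the $t$ nodes, so that $F(y)-P(y)=\omega_t(y)F[\theta_1,\dots,\theta_t,y]$. Its Newton coefficients satisfy $|c_j|\le C^{t-j}\Xi_t$ for all $j<t$. For $j\ge t/2$, this follows from (15). For $j<t/2$, it follows from $|c_j|\le C^{j+1}$ and $\Xi_t\ge C^{-t}$.

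Lemma 6 now gives $|\mu_t-w_tP|\le Ct^{-1/2}\Xi_t|\omega_t|$. Since $\beta_t\le C^t$, it also gives $\beta_t^{1/2}\sigma_t=o(\Xi_t)|\omega_t|$. This proves (14).

**Step 3: linear regret.** Let $r>\rho$, and suppose that $R_T/T\to0$ along a subsequence. Then some query has a larger likelihood than both endpoints, and afterward no endpoint is repeated. Interior nodes are never repeated, by the argument of Appendix A.1, since (2) gives $\sigma_t\ge|w_t\omega_t|/\|w_t\omega_t\|$. We delete the finitely many repetitions.

By uniqueness of the maximizer, $\frac1T\sum_{t\le T}|\theta_t|\to0$ along the subsequence. Averaging over windows of slowly growing length, we can choose $t=t(T)\in[T/2,T]$ such that $\theta_{t+j}\to0$ for each fixed $j\ge1$. Thus (14) applies at each time $t+j$, $j\ge0$.

All but $o(t)$ of the factors of $\omega_{t+j}(\theta_{t+j+1})$ are small, so $|\omega_{t+j}(\theta_{t+j+1})|^{1/t}\to0$. Therefore
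$$\max_I\varphi_{t+j}=\varphi_{t+j}(\theta_{t+j+1})\to L(0).\tag{16}$$

Next, $t^{-1}\log|\omega_t|\to\log|\cdot|$ in $L^1(I)$. As $r>\rho$, there are $y_t\in I$ with $|y_t|>\rho$ and $|\omega_t(y_t)|\,\Xi_t\to\infty$. Pass to a subsequence on which $y_t\to y$, the sign $\epsilon$ of $\omega_t(y_t)$ is constant, and the limits
$$a_l=\lim\frac{\Gamma_l}{t\,\Xi_t\,\omega_t(z_l)(z_l-y)}$$
exist. By the definition of $\Xi_t$, they are not all zero. For fixed $j\ge0$, (14) gives
$$\frac{\varphi_{t+j}(y_t)-L(y_t)}{|\omega_t(y_t)|\,\Xi_t}\longrightarrow e^{-y^2/2}\Big(\frac{|y|}{\rho}\Big)^jb_j,\qquad b_j=\epsilon\sum_la_l\zeta_l^{\,j},\quad \zeta_l=\frac{\rho\operatorname{sign}y}{z_l}.$$
By (16), the numerator is bounded above. So each $b_j$ is real and nonpositive.

The $\zeta_l$ are distinct, have modulus one, and differ from $1$. Hence the Cesàro mean of $b_j$ is zero. Since $(b_j)$ is bounded and has constant sign, the Cesàro mean of $|b_j|^2$ is also zero. But that mean equals $\sum_l|a_l|^2>0$, a contradiction.

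**Step 4: bounded regret.** Let $r<\rho$ and fix $\chi\in(r/\rho,1)$. There are $\delta>0$ and $t_0$ such that $\max_I|\varphi_t-L|\le\chi^t$ for any $t\ge t_0$ distinct nodes in $[-\delta,\delta]$. Otherwise, a sequence of counterexamples with $\delta\to0$ and $t\to\infty$ would contradict (14). We may take $[-\delta,\delta]$ inside the interior of $I$.

Start with $t_1\ge t_0$ such nodes, where $2\chi^{t_1}<L(0)-\max_{y\in I,\,|y|\ge\delta}L(y)$. By induction, each later query $\theta_{t+1}$ has regret at most $2\chi^t$, lies in $(-\delta,\delta)$, and is new. These regrets are summable. ∎

### A.3 Additional Lemmas

Lemmas 3 and 6 compare kernel interpolation with weighted polynomial interpolation. For related estimates, see Yarotsky (2013b) and Karvonen & Suzuki (2022). Here we need the sign and the size of the error for functions outside the RKHS.

**Lemma 3.** *The estimates (5) hold for any sequence of distinct nodes in $[0,b]$.*

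*Proof.* Let $g=2/\ell^2$, $w(u)=e^{-u/\ell^2}$ and $a_j=g^{2j}/(2j)!$. On our search space, the symmetrized kernel is
$$\tfrac12\big(e^{-(\theta-\theta')^2/\ell^2}+e^{-(\theta+\theta')^2/\ell^2}\big)=w(u)w(u')\sum_{j\ge0}a_j(uu')^j.$$
Its RKHS consists of the functions $wH$ with $H=\sum_jH_ju^j$ and $\|wH\|^2=\sum_jH_j^2/a_j<\infty$. Since $2j(2j-1)\ge j^2$,
$$\sqrt{a_m/a_j}\le g^{m-j}\,j!/m!\qquad(j\le m).\tag{17}$$

*Variance.* The coefficient of $u^{m-i}$ in $\omega_m$ has modulus at most $\binom mib^i$. By (17),
$$\|w\omega_m\|^2\le a_m^{-1}\sum_i\frac{(gb)^{2i}}{i!^2}\le\frac C{a_m}.$$
Conversely, if $H$ vanishes at the nodes, then $H(u)=\omega_m(u)H[u_1,\dots,u_m,u]$. By Cauchy–Schwarz and (17),
$$|H[u_1,\dots,u_m,u]|\le\sum_i|H_{m+i}|\binom{m+i}ib^i\le C\sqrt{a_m}\,\|wH\|.$$
Thus (2) gives $\sigma_m\asymp\sqrt{a_m}|\omega_m|$. This is the variance claim, with $\varepsilon_m=\sqrt{a_m}\,|\omega_m(-p)|$.

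*Polynomial interpolation.* The product formula for $\cosh$ gives
$$f(u)=\text{const}-\frac{nu}2+\sum_{i:X_i\ne0}\ \sum_{j\ge1}\log\Big(1+\frac u{p_{ij}}\Big),\qquad p_{ij}=\frac{\pi^2(j-\frac12)^2}{X_i^2}.$$
So $f$ is holomorphic off $(-\infty,-p]$. Its jump across the cut at $-v$ is $2\pi iN(v)$, where $N(v)=\#\{(i,j):p_{ij}\le v\}\ge1$.

Fix $R>3b+2p$ different from every $p_{ij}$, and let $F=f/w$. Hermite's formula on the slit disc of radius $R$ gives
$$F[u_1,\dots,u_m,u]=-\frac{J_m(u)+O(2^{-m})}{\omega_m(-p)},\qquad J_m(u)=\int_p^R\frac{e^{-v/\ell^2}N(v)}{v+u}\prod_{j\le m}\frac{u_j+p}{u_j+v}\,dv.$$
The product lies between $(p/v)^m$ and $((b+p)/(b+v))^m$. Hence $J_m\asymp1/(m+1)$. For any $\delta>0$, the range $v>p+\delta$ contributes an exponentially small amount, so $J_{m+1}/J_m\to1$ uniformly.

Let $P=\sum_{j<m}c_j\omega_j$ be the polynomial interpolant of $F$. The formula above yields
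$$wP-f=w\big(J_m+O(2^{-m})\big)W_m,\qquad |c_j|\le\frac C{(j+1)|\omega_j(-p)|}.$$

*Kernel interpolation.* By (2), (17) and the bounds above,
$$|\mu_m-wP|\le\sigma_m\sum_{j<m}|c_j|\,\|w\omega_j\|\le C|W_m|\sum_{j<m}\frac{(g(b+p))^{m-j}\,j!}{(j+1)\,m!}\le\frac{C|W_m|}{m^2}.$$
The last step uses $j!/((j+1)m!)\le i/(m^2(i-1)!)$ with $i=m-j$. Hence (5) holds with $K_m=wJ_m+O(m^{-2})$. ∎

The next lemma uses the principle of domination (Saff & Totik, 1997, Theorem II.3.2), in the following form. Let $\lambda,\lambda'$ be compactly supported positive measures of equal finite mass, with $\lambda\neq0$ of finite logarithmic energy. If $\int\log|z-v|\,d\lambda(v)\ge\int\log|z-v|\,d\lambda'(v)+a$ for $\lambda$-a.e. $z$, where $a$ is a constant, then this holds for all $z\in\mathbb C$.

**Lemma 4.** *Let $\xi_1,\xi_2$ be probability measures on $[0,b]$ with $s_1:=\xi_1(\{u^*\})\le\xi_2(\{u^*\})$ and $s_1<1$. Put $\lambda=\xi_1-s_1\delta_{u^*}$. If $U^{\xi_2}\le0\le U^{\xi_1}$ holds $\lambda$-a.e., then $\xi_1=\xi_2$.*

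*Proof.* The inequality $U^{\xi_1}\ge0$ bounds $\int\log|y-v|\,d\lambda(v)$ below by a constant, $\lambda$-a.e. Hence $\lambda$ has finite energy. The positive measure $\lambda'=\xi_2-s_1\delta_{u^*}$ has the same mass.

Let $h(z)=\int\log|z-v|\,d(\lambda-\lambda')(v)$. The hypothesis gives $h\ge h(-p)$, $\lambda$-a.e. By domination, this inequality holds on $\mathbb C\setminus[0,b]$. On that connected set, $h$ is harmonic and attains its minimum, so it is constant. Since $h$ is locally integrable in $\mathbb C$, its distributional Laplacian $2\pi(\lambda-\lambda')$ vanishes. ∎

**Lemma 5.** *For $0<\tau<1$, equation (4) has a solution $s\in(0,1)$. For any solution, (3) is a probability measure. Its potential $V(x)=\int\log|x-y|\,d\xi^*(y)$ satisfies $V\le V(-\tau)$ on $(0,1]$, with equality on $[s^2,1]$. As $\tau\to0$, we have $s\sim c_0\sqrt\tau$, where $c_0=y_0/\sqrt{1-y_0^2}$ and $y_0\in(0,1)$ solves $y_0\operatorname{artanh}y_0=1$.*

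*Proof.* For any $s\in(0,1)$, consider
$$\mathcal G(z)=\frac1z\sqrt{\frac{z-s^2}{z-1}},$$
with the branch for which $z\mathcal G(z)\to1$ at infinity. Its residue at $0$ is $s$, and $-\pi^{-1}\operatorname{Im}\mathcal G(x+i0)$ is the density in (3). By Cauchy's formula, $\mathcal G$ is the Cauchy transform of $\xi^*$, which therefore has mass one.

The potential $V$ is continuous on $(0,1]$. Its derivative $\operatorname{Re}\mathcal G$ is positive on $(0,s^2)$ and zero on $(s^2,1)$. Thus $V\le V(1)$ on $(0,1]$, with equality on $[s^2,1]$.

For $x<s^2$, $x\ne0$, integrate $\mathcal G$ with the substitution $q=\sqrt{(s^2-x)/(1-x)}$. This gives
$$V(x)-V(1)=\log\frac{1+q}{1-q}-s\log\Big|\frac{q+s}{q-s}\Big|.$$
The constant of integration is the same on both sides of $0$, because both sides of the identity are continuous there after subtracting $s\log|x|$. Hence (4) says exactly that $V(-\tau)=V(1)$. At $x=-\tau$, the right side equals
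$$2\log(1+q)-2s\log(q+s)-(1-s)\log\frac{1-s^2}{1+\tau}+s\log\tau.\tag{18}$$
This has a positive limit as $s\to0$ and tends to $\log\tau<0$ as $s\to1$. So a solution exists.

At a solution, (18) shows that $s\log(1/\tau)$ is bounded. Thus $s,q\to0$ as $\tau\to0$. With $y=s/q$, equation (4) becomes $y\operatorname{artanh}y=q^{-1}\operatorname{artanh}q$, so $y\to y_0$. Finally, $s^2/\tau=y^2(1-q^2)/(1-y^2)\to c_0^2$. ∎

**Lemma 6.** *In the setting of Theorem 2 with $\ell=1$, let $\theta_1,\dots,\theta_t\in I$ be distinct, with mean $\bar\theta$. Put $w_t(z)=e^{-(z-\bar\theta)^2/2}$, and let $P=\sum_{j<t}c_j\omega_j$ interpolate $L/w_t$. For large $t$, uniformly on $I$ and in the nodes,*
$$\sigma_t\le\frac{C|\omega_t|}{\sqrt{t!}},\qquad |\mu_t-w_tP|\le C\,d_t\,|\omega_t|,\qquad d_t:=\sum_{j<t}|c_j|\Big(\frac4{\sqrt t}\Big)^{t-j}.$$

*Proof.* Let $\mathcal H$ be the RKHS of the kernel $\kappa_\theta(\theta')=e^{-(\theta-\theta')^2/2}$ on $\mathbb R$. We first show that the symmetrized kernel, restricted to our line, has RKHS $\mathcal H$ with an equivalent norm.

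Permutations that fix the first component contribute $a\,\kappa_\theta(\theta')$ for some $a>0$. Every other permutation contributes a multiple of a product of Gaussian translates, one in $\theta$ and one in $\theta'$. The restricted kernel is therefore $\langle S\kappa_\theta,\kappa_{\theta'}\rangle_{\mathcal H}$, where $S\ge0$ and $S-a\,\mathrm{Id}$ has finite rank. Its RKHS is the range of $S^{1/2}$, a closed subspace of $\mathcal H$ with an equivalent norm.

This subspace contains the restrictions of the symmetric functions $e^{-\|\vartheta\|^2/2}\,\Pi(\sum_a\langle m_a,e\rangle)$, where the $m_a$ are the component locations and $\Pi$ is any polynomial. These restrictions are a fixed Gaussian translate times an arbitrary polynomial. They are dense in $\mathcal H$, so the subspace is all of $\mathcal H$.

With $\zeta=z-\bar\theta$, the norm of $\mathcal H$ has the Bargmann–Fock form
$$\|w_tH\|^2=\frac1\pi\int_{\mathbb C}|H(z)|^2e^{-|\zeta|^2}\,dA,\qquad H\text{ entire}.$$
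For $|\zeta|\ge\sqrt t/2$, the identity $\sum_j(\theta_j-\bar\theta)=0$ gives
$$\log|\omega_t(z)/\zeta^t|=\sum_j\log\Big|1-\frac{\theta_j-\bar\theta}\zeta\Big|=O\Big(\frac t{|\zeta|^2}\Big)=O(1).\tag{19}$$

If $H$ vanishes at the nodes, write $H=\omega_tH_1$ with $H_1$ entire. By subharmonicity, the mean of $|H_1|^2$ on any circle about $\bar\theta$ of radius at least $\sqrt t/2$ is at least $c\max_I|H_1|^2$. With (19), this gives $\|w_tH\|^2\ge c\,t!\max_I|H_1|^2$. The bound on $\sigma_t$ follows from (2).

For $|\zeta|\ge\sqrt t/2$, each factor $|z-\theta_j|$ is at least $\sqrt t/4$. Hence $|P(z)|\le d_t|\omega_t(z)|\le Cd_t|\zeta|^t$ there. Inside that circle, the maximum principle gives $|P|^2\le Cd_t^2(t/4)^t\le Cd_t^2\,t!$. Thus $\|w_tP\|\le Cd_t\sqrt{t!}$, and the second bound follows from (2). ∎
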